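# A SHORT PROOF OF THE LOWER RATE OF CONVERGENCE FOR LOCATING A MAXIMUM

Claude

*Autonomous unpublished manuscript*

H. Chen (1988) showed that no sequential experiment locates the maximum of a function on $[-1,1]$ at a uniform rate faster than $n^{-(p-1)/(2p)}$. Here $p>1$ is odd, the class of functions contains certain smooth perturbations of $-x^2$, and the observations have regular densities. We give a short proof, valid for every sample size and every error probability below 1. It compares two likelihoods with the likelihood of the average function, using the inequality of arithmetic and geometric means. The densities need only be positive and twice differentiable in the function value, with the second derivative of their logarithm bounded below by a function of uniformly bounded mean.

**1. Introduction.** Kiefer and Wolfowitz (1952) proposed a sequential search for a maximum based on noisy function values. For functions with a bounded $p$th derivative, $p$ odd, a refinement due to Fabian (1967) attains the rate $\kappa_n=n^{-(p-1)/(2p)}$ under regularity conditions. H. Chen (1988), following the method of Stone (1980, 1982), proved the corresponding lower bound. Under his conditions, for each $\eta<1$, every estimate errs by a fixed multiple of $\kappa_n$ with probability at least $\eta$ at some function in the class.

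Chen expands a log likelihood ratio and shows that its linear term has mean zero and small variance. He concludes that the ratio is near 1 in probability, then that the distributions are close in total variation, and finally he bounds the errors in a multiple decision problem.

Related bounds, for expected loss and additive noise, are in Polyak and Tsybakov (1990) and in later papers. Akhavan, Pontil and Tsybakov (2020) assume a quadratic bound on the Kullback–Leibler divergence of the shifted noise, and Akhavan, Chzhen, Pontil and Tsybakov (2023) use a Hellinger condition instead. Akhavan, Louati and Tsybakov (2026) use two hypotheses and normal noise. Two hypotheses alone cannot give $\eta>1/2$.

The shortest route to Chen's full statement that we know from this literature has four steps:

1. Bound the Kullback–Leibler divergence for one observation by Taylor's formula, after showing that the score has mean zero.
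2. Apply the chain rule for divergences.
3. Pass to probabilities by the inequality of Pinsker or of Fano.
4. Select an alternative whose maximum the estimate rarely approaches under a reference distribution.

A general form of the last two steps is given by F. Chen et al. (2024).

We keep Taylor's formula and the selection step, but expand about the *average* of the two functions being compared. The linear terms then cancel at every sample point. There is no score to study and no differentiation under an integral sign. No divergence is introduced, and no chain rule or information inequality is needed: the theorem follows by integrating one elementary inequality, (3.6). One of Chen's two domination assumptions becomes unnecessary.

Section 2 states the conditions and describes the estimates. Section 3 contains Theorem 3.1 and its proof, which quotes no result from the papers cited. Remarks 3.2 and 3.3 compare the statement with Chen's, and Remark 3.4 treats other domains.

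The functions (2.1) and the equally spaced alternatives are Chen's. The first inequality in (3.6) underlies a known variational bound for the Hellinger distance [see Ohnishi and Honorio (2020), Lemma 6], and similar multiplicative comparisons of probabilities appear in Foster, Kakade, Qian and Rakhlin (2021). For exponential families, the Hellinger affinity has a known exact expression in terms of the midpoint parameter [see Nielsen and Boltz (2011)]; inequality (3.4) is a one-sided analogue. Our contribution is to combine these devices, pointwise, for the likelihood of the whole sequential experiment.

**2. Assumptions.** All functions below are understood to be Borel measurable.

CONDITION 2.1. Let $p>1$ be odd, let $\kappa_n=n^{-(p-1)/(2p)}$ and let $\delta_0>0$. The class $F$ consists of functions $f$ on $[-1,1]$, each with a specified point $\chi(f)$ of global maximum. It contains

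$$f_{n\delta}(x)=-x^2+2\delta n^{-1/2}\arctan\big(n^{1/(2p)}(x-\delta\kappa_n)\big) \tag{2.1}$$

whenever $n\ge1$ and $0\le\delta\le\delta_0$.

REMARK 2.2. For $0\le\delta\le\min\{\delta_0,1\}$,

$$|f_{n\delta}-f_{n0}|\le\pi\delta n^{-1/2},\qquad \chi(f_{n\delta})=\delta\kappa_n. \tag{2.2}$$

The first relation follows from $|\arctan|\le\pi/2$. For the second, put $u=n^{1/(2p)}(x-\delta\kappa_n)$. Then

$$f_{n\delta}'(x)=-2x+\frac{2\delta\kappa_n}{1+u^2},\qquad f_{n\delta}''(x)=-2-2\delta n^{1/p-1/2}\frac{2u}{(1+u^2)^2}.$$

The first derivative vanishes at $x=\delta\kappa_n$, and the second is negative everywhere because $2|u|<(1+u^2)^2$.

CONDITION 2.3. For $x\in[-1,1]$ and real $t$, the function $g(\cdot,x,t)$ is a strictly positive probability density with respect to a Borel measure $\mu$ on the real line. The function $l=\log g$ is twice differentiable in $t$. There are a function $B\ge0$ and a number $K>0$ such that, for all $y,x,t$,

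$$l''(y,x,t)\ge-B(y,x),\qquad \int B(\cdot,x)\,g(\cdot,x,t)\,d\mu\le K. \tag{2.3}$$

DEFINITION 2.4. A *design* is a sequence of probability kernels $q_1,q_2,\dots$ that do not depend on $f$. Run with a function $f$, it produces pairs $Z_i=(X_i,Y_i)$ as follows. Given $Z_1,\dots,Z_{i-1}$, the point $X_i\in[-1,1]$ is drawn from $q_i(\cdot\mid Z_1,\dots,Z_{i-1})$. Given these pairs and $X_i$, the response $Y_i$ has density $g(\cdot,X_i,f(X_i))$.

DEFINITION 2.5. An *estimate* $T$ consists of a design and real statistics $T_n=T_n(Z_1,\dots,Z_n)$, $n\ge1$.

NOTATION 2.6. For fixed $T$ and $n$, let $P_f$ be the distribution of $(Z_1,\dots,Z_n)$ when the design is run with $f$. This makes sense whether or not $f$ belongs to $F$. By Definition 2.4, $P_f$ has the density

$$L_f=\prod_{i=1}^n g(y_i,x_i,f(x_i))$$

with respect to the measure

$$\nu=q_1(dx_1)\,\mu(dy_1)\cdots q_n(dx_n\mid z_1,\dots,z_{n-1})\,\mu(dy_n),$$

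which is the same for all $f$. (The measure $\mu$ is $\sigma$-finite, since it admits a strictly positive probability density.)

**3. The results.**

THEOREM 3.1. *Assume Conditions 2.1 and 2.3, and let $0<\eta<1$. There is a $c>0$, depending only on $\eta$, $K$ and $\delta_0$, such that for every $n\ge1$ and every estimate $T$,*

$$\sup_{f\in F}P_f\{|T_n-\chi(f)|\ge c\kappa_n\}\ge\eta. \tag{3.1}$$

PROOF. Put

$$\varepsilon=1-\eta,\qquad m=\lceil4/\varepsilon\rceil,\qquad c=\frac1{2m}\min\Big\{\delta_0,\ 1,\ \frac1\pi\sqrt{\varepsilon/K}\Big\}. \tag{3.2}$$

Let $f_0=f_{n0}$. The $m$ events $\{|T_n-2jc\kappa_n|<c\kappa_n\}$, $j=1,\dots,m$, are disjoint, so one of them, say $H$, has $P_{f_0}(H)\le1/m\le\varepsilon/4$. With its index $j$, set $\delta=2jc$ and $f_1=f_{n\delta}\in F$. By (2.2), $H=\{|T_n-\chi(f_1)|<c\kappa_n\}$. It therefore suffices to show that $P_{f_1}(H)\le\varepsilon$.

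Taylor's formula and (2.3) give

$$l(y,x,t-h)+l(y,x,t+h)\ge2\,l(y,x,t)-h^2B(y,x). \tag{3.3}$$

Let $\bar f=(f_0+f_1)/2$. Apply (3.3) at $(y_i,x_i)$ with $t=\bar f(x_i)$ and $h=(f_1(x_i)-f_0(x_i))/2$, noting that $h^2\le\pi^2\delta^2/(4n)$ by (2.2). Summing over $i$ and exponentiating, we get

$$L_{f_0}L_{f_1}\ge L_{\bar f}^2\,e^{-S},\qquad\text{where } S=\frac{\pi^2\delta^2}{4n}\sum_{i=1}^nB(y_i,x_i). \tag{3.4}$$

Under $P_{\bar f}$, the conditional mean of $B(Y_i,X_i)$ given $X_i$ is at most $K$, by (2.3). Hence, by (3.2),

$$\int S\,L_{\bar f}\,d\nu\le K\pi^2\delta^2/4\le\varepsilon/4. \tag{3.5}$$

Let $w=2$ on $H$ and $w=1$ elsewhere. The inequality of arithmetic and geometric means, (3.4) and $e^{-s}\ge1-s$ yield

$$wL_{f_0}+w^{-1}L_{f_1}\ \ge\ 2\sqrt{L_{f_0}L_{f_1}}\ \ge\ 2e^{-S/2}L_{\bar f}\ \ge\ (2-S)L_{\bar f}. \tag{3.6}$$

Integrate with respect to $\nu$ and use (3.5):

$$2+P_{f_0}(H)-\tfrac12P_{f_1}(H)\ \ge\ 2-\varepsilon/4.$$

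Thus $P_{f_1}(H)\le2P_{f_0}(H)+\varepsilon/2\le\varepsilon$. □

REMARK 3.2. Display (3.1) of H. Chen (1988) is printed with an infimum over $f$. This is a misprint: for $T_n=0$ and $f(x)=-x^2$ the probability is 0. His proof bounds the largest error probability, as in (3.1) above. The constant (3.2) has order $(1-\eta)^{3/2}$ as $\eta\to1$, while the choices in his proof give order $(1-\eta)^3$.

REMARK 3.3. Chen's condition on the densities implies Condition 2.3, so Theorem 3.1 contains his theorem. He assumes the two-sided bound $|l''|\le B$, with the same integral condition on $B$. He also assumes

$$|g''(y,x,t)|\le A(y,x)\ \text{ for all } t,\qquad \int A(\cdot,x)\,d\mu\le K,$$

which he uses to show that the score has mean zero. This second assumption fails for normal responses with mean $t$ and variance $\sigma^2$, since $\sup_t|g''(y,x,t)|$ is then a positive constant and is not Lebesgue integrable in $y$. Condition 2.3 holds for these responses with $B=K=\sigma^{-2}$.

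REMARK 3.4. The proof uses the functions (2.1) only through (2.2), and Remark 2.2 is valid on the whole line. The theorem therefore holds, with the same $c$ and the Euclidean norm, on $[-1,1]^k$ and on $\mathbb R^k$, provided that Condition 2.3 holds for all $x$ in the domain and $F$ contains the functions

$$f_{n\delta}(x^{(1)})-(x^{(2)})^2-\cdots-(x^{(k)})^2,\qquad n\ge1,\quad 0\le\delta\le\delta_0.$$

To see this, apply the proof to the first coordinate of $T_n$.

## REFERENCES

AKHAVAN, A., CHZHEN, E., PONTIL, M. and TSYBAKOV, A. B. (2023). Gradient-free optimization of highly smooth functions: Improved analysis and a new algorithm. arXiv:2306.02159.

AKHAVAN, A., LOUATI, S. and TSYBAKOV, A. B. (2026). Gradient-free stochastic optimization of derivatives under strong convexity. arXiv:2607.07249.

AKHAVAN, A., PONTIL, M. and TSYBAKOV, A. B. (2020). Exploiting higher order smoothness in derivative-free optimization and continuous bandits. *Adv. Neural Inf. Process. Syst.* **33**. arXiv:2006.07862.

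CHEN, F., FOSTER, D. J., HAN, Y., QIAN, J., RAKHLIN, A. and XU, Y. (2024). Assouad, Fano, and Le Cam with interaction: A unifying lower bound framework and characterization for bandit learnability. arXiv:2410.05117.

CHEN, H. (1988). Lower rate of convergence for locating a maximum of a function. *Ann. Statist.* **16** 1330–1334.

FABIAN, V. (1967). Stochastic approximation of minima with improved asymptotic speed. *Ann. Math. Statist.* **38** 191–200.

FOSTER, D. J., KAKADE, S. M., QIAN, J. and RAKHLIN, A. (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.

KIEFER, J. and WOLFOWITZ, J. (1952). Stochastic estimation of the maximum of a regression function. *Ann. Math. Statist.* **23** 462–466.

NIELSEN, F. and BOLTZ, S. (2011). The Burbea–Rao and Bhattacharyya centroids. *IEEE Trans. Inform. Theory* **57** 5455–5466.

OHNISHI, Y. and HONORIO, J. (2020). Novel change of measure inequalities with applications to PAC-Bayesian bounds and Monte Carlo estimation. arXiv:2002.10678.

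POLYAK, B. T. and TSYBAKOV, A. B. (1990). Optimal order of accuracy of search algorithms in stochastic optimization. *Problems Inform. Transmission* **26** 126–133.

STONE, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Ann. Statist.* **8** 1348–1360.

STONE, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10** 1040–1053.
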